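# When Does an Exact Model Beat Uncertainty Compensation? Worst-Case Safe Sets and the Number of Unmatched Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty compensation-based model predictive control cancels a matched uncertainty without modeling it, and reserves part of the actuator range for this purpose. We ask whether an exact model would make more initial states safe when the uncertainty is a time-invariant function of the state. We consider stabilizable linear systems with convex compact state constraints, a box input constraint that exceeds the uncertainty bounds, and $r$ unmatched disturbance channels. The comparison is made in the worst case over all Lipschitz uncertainties with the given bounds, with no limit on the Lipschitz constant. If $r=0$ or $r\ge2$, an exact model guarantees nothing beyond ideal compensation. For $r=0$, some $L$-Lipschitz uncertainty limits its advantage to a factor $1+O(L^{-2/3})$. The case $r=1$ is an exception: a four-state system has an initial state that is unsafe under compensation but safe for every known uncertainty. In the same worst-case sense, no deterministic controller can obtain this advantage by online learning.

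## I. Introduction

Constrained controllers must allow for errors in the plant model. **Robust or tube model predictive control (MPC)** treats these errors as bounded disturbances [1]. **Adaptive MPC** tries to do better by identifying them, usually assuming that they are time-invariant and have a known parametric form [2], [3].

**Uncertainty compensation** needs neither assumption. In the UC-MPC scheme of Tao, Zhao, Kolmanovsky and Hovakimyan [4], extended in [5], an $\mathcal L_1$ adaptive controller cancels the current value of a state-dependent matched uncertainty. The unmatched uncertainty is treated as a bounded signal. The price is that the full bound on the matched uncertainty is deducted from the actuator range at all times. The results of [4], [5] show that this deduction suffices. They do not say whether a controller that learned or knew the uncertainty could guarantee more.

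**Differential game theory** settles this question when the matched uncertainty is an arbitrary signal. The deduction is then Pontryagin's construction [6], and an opponent that aims along subgradients of a value function shows that it is necessary [7]. That opponent switches discontinuously, which a Lipschitz function of the state cannot do. The distinction matters: Barabanova and Subbotin showed that, in linear games with a convex target, continuous evasion strategies are no stronger than open-loop ones [8]; see also [9]. Other work studies the value of disturbance preview [10] and the regret of safe adaptive controllers [11]. The model of [4] combines a continuous state feedback with an arbitrary signal in separate channels. To our knowledge, no converse result covers this combination.

**Contribution:** For box input constraints, we determine for which numbers $r$ of unmatched channels an exact model can enlarge the guaranteed safe set. The worst case is taken over all time-invariant Lipschitz uncertainties with given bounds.

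- For $r=0$ and $r\ge2$, it cannot. A single uncertainty, disclosed to the controller in advance, brings the safe set arbitrarily close to that of ideal compensation.
- For $r=1$, it can. This is the number of unmatched channels in the flight control example of [4].
- For every $r$, online learning cannot enlarge it.

*Notations:* $\|\cdot\|$ is the 2-norm, $\mathbb B$ is its closed unit ball, and Lipschitz constants refer to this norm. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and Pontryagin difference. We write $B_j$ for the $j$th column of $B$, $B^\dagger$ for its pseudo-inverse, and $\partial V$ for the subdifferential of a convex function $V$. The function $\operatorname{sat}$ clips to $[-1,1]$, and $\operatorname{sgn}0=1$. The letters $c,C$ denote positive constants that depend only on the system matrices, constraints and uncertainty bounds, and may change between occurrences.

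## II. Problem Statement

Consider the system of [4] with a time-invariant matched uncertainty:

$$\dot x=Ax+B\big(u+f(x)\big)+B_uw(t),\qquad x(0)=x_0. \tag{1}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $w(t)\in[-1,1]^r$ is measurable. The matrix $[B\ B_u]$ has full column rank, and $B_u^\top B=0$. We allow $m+r<n$. The value $r=0$ means that $w$ is absent.

**Assumption 1.** There is a gain $K_x$ such that $A_m=A+BK_x$ is Hurwitz. The state constraint set $\mathcal X$ is convex and compact, with $0\in\operatorname{int}\mathcal X$. The input constraint set and the set of uncertainty values are

$$\mathcal U=\prod_{j=1}^m[-\bar u_j,\bar u_j],\qquad \mathcal D=\prod_{j=1}^m[-b_j,b_j],$$

where $b_j>0$ and $\beta_j\triangleq\bar u_j-b_j>0$.

Let $\mathcal F_L$ be the set of functions $f:\mathbb R^n\to\mathcal D$ with $L$-Lipschitz components, and let $\mathcal F=\bigcup_L\mathcal F_L$.

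A *controller* has a period $T>0$ of its own choosing. At time $iT$, it deterministically selects a law $u=k_i(t,x)$ for the next period from the whole past trajectory. The law is measurable in $t$ and Lipschitz in $x$ uniformly in $t$, with $k_i(\cdot,0)$ bounded. Closed-loop solutions are therefore unique. Memory and computation are unrestricted, and UC-MPC is such a controller.

Let $d(x)$ be the distance from $x$ to $\mathcal X$. A controller is *$\gamma$-safe* from $x_0$ for a class $\mathcal G\subset\mathcal F$ if

$$d(x(t))\le\gamma,\qquad |u_j(t)|\le\bar u_j+\gamma\quad(j=1,\dots,m)$$

for almost all $t\ge0$, all $f\in\mathcal G$ and all $w$. The *safe set* $\mathcal S(\mathcal G)$ consists of the states that admit a $\gamma$-safe controller for every $\gamma>0$.

Thus $\mathcal S(\mathcal F_L)$ is the most that an adaptive controller can guarantee when it knows $L$. The set $\mathcal S(f)\triangleq\mathcal S(\{f\})$ is the most that can be guaranteed with an exact model of $f$.

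Ideal compensation, $u=v-f(x)$, produces the system

$$\dot x=Ax+Bv+B_uw,\qquad v\in\mathcal U\ominus\mathcal D=\prod_j[-\beta_j,\beta_j]. \tag{2}$$

A *strategy* for (2) is a nonanticipative map $w(\cdot)\mapsto v(\cdot)$. Let $\mathcal K$ be the set of states from which some strategy keeps (2) in $\mathcal X$ for all $w$. Our goal is to compare $\mathcal S(f)$ and $\mathcal S(\mathcal F_L)$ with $\mathcal K$.

*Remark 1.* For $r=0$, the constraints defining $\mathcal K$ are the limits of the tightened constraints of UC-MPC under fast estimation and high filter bandwidth [4, Remark 3]. For $r\ge1$, $\mathcal K$ describes compensation combined with the best response to $w$. The fixed gain and tube used in [4] may certify a smaller set.

## III. Overview of the Comparison

Compensation attains $\mathcal K$ without knowing $f$ or its Lipschitz constant.

**Lemma 1.** Under Assumption 1, for every $L$ and every $f\in\mathcal F_L$,

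$$\mathcal K\subset\mathcal S(\mathcal F)\subset\mathcal S(\mathcal F_L)\subset\mathcal S(f).$$

Theorems 1–4 show whether these inclusions become equalities in the worst case:

| Unmatched channels | Online learning: $\bigcap_L\mathcal S(\mathcal F_L)$ | Exact model: $\bigcap_{f\in\mathcal F}\mathcal S(f)$ |
|---|---|---|
| $r=0$ | equals $\mathcal K$ | equals $\mathcal K$ |
| $r=1$ | equals $\mathcal K$ | can be strictly larger |
| $r\ge2$ | equals $\mathcal K$ | equals $\mathcal K$ |

The issue is whether $f$ and $w$ can act together. If $r=0$, no coordination is needed. If $r\ge2$, the disturbance can steer the state onto thin lanes where $f$ has any desired extreme value. If $r=1$, the controller may be able to confine the state to a curve, and a model then predicts the values of $f$ that it will meet.

Theorem 3 is proved in Section VI. The other proofs are in the appendix.

## IV. Limits on the Value of an Exact Model

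**Theorem 1.** Suppose that Assumption 1 holds and $r=0$. There is a constant $C$ such that, for every $L>0$, some $f\in\mathcal F_L$ satisfies

$$\mathcal K\subset\mathcal S(f)\subset\big(1+CL^{-2/3}\big)\mathcal K.$$

**Theorem 2.** Suppose that Assumption 1 holds and $r\ge2$. For every $\rho>0$, some $f\in\mathcal F$ satisfies

$$\mathcal K\subset\mathcal S(f)\subset\mathcal K\oplus\rho\mathbb B.$$

In particular, if $\mathcal K$ is empty, then $\mathcal S(f)$ is empty for some $f\in\mathcal F$.

*Remark 2.* In both theorems, $f$ is fixed before the controller and the initial state are chosen. The bounds therefore apply even to nonlinear MPC with a perfect model. They are worst-case statements: knowing a benign uncertainty, such as $f=0$, can enlarge the safe set.

## V. Systems With One Unmatched Channel

Theorem 2 does not extend to $r=1$.

**Theorem 3.** There are a system satisfying Assumption 1 with $(n,m,r)=(4,3,1)$ and a state $x_0\notin\mathcal K$ such that, for every $f\in\mathcal F$, some controller is $0$-safe from $x_0$ for $\{f\}$.

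The controller in Theorem 3 uses values of $f$ at states that it has not visited. The next result shows that such advance information is essential.

**Theorem 4.** Suppose that Assumption 1 holds and $r=1$. For every $\rho>0$, there is $L$ such that

$$\mathcal K\subset\mathcal S(\mathcal F_L)\subset\mathcal K\oplus\rho\mathbb B.$$

*Remark 3.* The proof defines $f$ progressively along the trajectory, an idea used in the feedback limitation results of Xie and Guo [12]. The difficulty here is that the controller can retrace its path and reuse values of $f$ that are already fixed. We prevent it from profiting by placing thin barriers along the path in advance.

## VI. Analytical Case Study

We now prove Theorem 3. Fix $\rho\in(0,1/2]$, and set

$$a=100,\qquad G=\frac{(8a+2)^2}{2\rho},\qquad \nu=\frac{\rho}{10G}.$$

Consider

$$\begin{aligned}
\dot x_1&=a(-x_1+u_1+f_1(x)+w), & \dot x_2&=u_2+f_2(x),\\
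\dot x_3&=-2x_3+u_3+f_3(x), & \dot x_4&=-x_4+\nu w,
\end{aligned}$$

with $b=(1,\nu,\nu)$, $\bar u=(5/4,3,4\nu)$ and $x_0=(0,0,1,1)$. Let $\mathcal X$ be defined by $\|x\|_\infty\le4$ and

$$|x_1+x_2|\le\rho+G\,(x_3-x_4+1/4). \tag{3}$$

When $x_3=x_4^2$, the right side equals $\rho+G(x_4-1/2)^2$. Thus (3) is a narrow gate that must be passed as $x_4$ decays through $1/2$.

Assumption 1 holds, with $u_2=-x_2$ as a stabilizing feedback. Replacing $x_1$ by $x_1-(a/\nu)x_4$ gives $B_u^\top B=0$ and $\operatorname{rank}[B\ B_u]=4$. Theorem 3 is invariant under linear changes of coordinates, so we use the displayed ones.

### A. Model-Based Design

Fix $f\in\mathcal F_L$, with $L$ arbitrary. For $\xi\in[-1,1]$, define

$$\Gamma(\theta)=\big(\phi(\theta),\ 2\xi(1-\theta),\ \theta^2,\ \theta\big),$$

where $\phi$ solves

$$-\theta\phi'(\theta)=a\big(-\phi(\theta)+f_1(\Gamma(\theta))\big),\qquad\phi(1)=0,$$

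on $[1/4,1]$ and is extended by constants. In the variable $-\ln\theta$, this is a first-order lag with input in $[-1,1]$. Hence $|\phi|\le1$ and $|\phi'|\le8a$.

The number $\phi(1/2)+\xi$ depends continuously on $\xi$. It is nonpositive at $\xi=-1$ and nonnegative at $\xi=1$. Choose $\xi$ to make it zero. Then

$$|\Gamma_1(\theta)+\Gamma_2(\theta)|\le(8a+2)|\theta-\tfrac12|\le\tfrac\rho2+G(\theta-\tfrac12)^2. \tag{4}$$

For every $w$, the state $x_4$ stays in $[-\nu,1]$, decreases to $1/4$, and remains below $1/4$ afterwards. For $j=1,2,3$, apply

$$u_j=-\bar u_j\operatorname{sat}(e_j/\delta),\qquad e_j=x_j-\Gamma_j(\operatorname{sat}x_4),$$

where $\delta>0$ satisfies $8\nu+2L\delta<1/4$ and $(G+2)\delta\le\rho/2$. The errors obey

$$\begin{aligned}
\dot e_1/a&=-e_1+u_1+\big[w+f_1(x)-f_1(\Gamma(x_4))-\nu w\phi'(x_4)/a\big],\\
\dot e_2&=u_2+\big[f_2(x)+2\xi\dot x_4\big],\\
\dot e_3&=-2e_3+u_3+\big[f_3(x)-2\nu x_4w\big],
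\end{aligned}$$

where the first equation holds while $x_4\ge1/4$.

The last two brackets have magnitudes at most $2+3\nu<\bar u_2$ and $3\nu<\bar u_3$. Thus $|e_2|,|e_3|\le\delta$ at all times. When also $|e_1|\le\delta$, the first bracket has magnitude at most $1+2L\delta+8\nu<\bar u_1$. Hence $|e_1|\le\delta$ while $x_4\ge1/4$. During this period, (4) and the choice of $\delta$ imply (3).

At all times, $|x_1|\le13/4$ and $|x_2|\le5/2$. Once $x_4<1/4$, the right side of (3) is at least $G/16>6$, so (3) continues to hold. The remaining state and input constraints also hold. The controller is therefore $0$-safe.

### B. Comparison With Compensation

Fix any strategy for (2), and let $t^*=\ln2$. Consider two disturbances that vanish until $t^*-0.03$ and then equal $+1$ and $-1$, respectively. The resulting trajectories coincide until $t^*-0.03$. Since $\beta_1=1/4$ and $\beta_2<3$, their values of $x_1+x_2$ at $t^*$ differ by at least

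$$\tfrac32(1-e^{-3})-6(0.03)>1.24.$$

One trajectory therefore has $|x_1+x_2|>0.62$ at $t^*$.

On both trajectories, $x_3(t^*)\le1/4+3\nu/2$ and $x_4(t^*)\ge1/2-0.03\nu$. The right side of (3) is thus at most $\rho+2G\nu=1.2\rho\le0.6$. Hence $x_0\notin\mathcal K$, which proves Theorem 3. ∎

*Remark 4.* At $t^*$, compensation needs a gate of half-width above $0.62$, while the available half-width is at most $1.2\rho$. The ratio is unbounded over this family of systems.

## VII. Conclusion

Under Assumption 1, and in the worst case over all Lipschitz matched uncertainties, online learning guarantees the same safe set as ideal compensation. An exact model can guarantee more only when there is exactly one unmatched channel. The unfavorable uncertainties constructed here may have large Lipschitz constants, so learning may still help when a small constant is known. We do not know whether the exponent $2/3$ is sharp, or which systems with $r=1$ have a gap.

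## Appendix

We first collect standard tools: a discounted safety value, as in [13], and a form of extremal aiming [7]. Throughout, $\eta(t)=f(x(t))$ and

$$H(x,p)=p^\top Ax-\sum_j\beta_j|p^\top B_j|+\|B_u^\top p\|_1.$$

**Lemma 2.** There is a convex, 1-Lipschitz function $V\ge d$ whose zero set is $\mathcal K$. Whenever $V(x)>d(x)$, some $p\in\partial V(x)$ satisfies $H(x,p)\ge V(x)$.

*Proof.* Let $\lambda=1+\|A\|$. For system (2), define

$$V(x_0)=\inf_{\text{strategies}}\ \sup_w\ \sup_{t\ge0}e^{-\lambda t}d(x(t)).$$

This value is finite and at least $d(x_0)$. Averaging strategies proves convexity. Using one strategy from two initial states proves the Lipschitz bound.

The strategies form a closed subset of a product, indexed by $w$, of weak-* compact sets of inputs. The payoff is lower semicontinuous on this compact set. The infimum is therefore attained, and $\{V=0\}=\mathcal K$.

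Suppose that $V(x_0)>d(x_0)$ and that $p=\nabla V(x_0)$ exists. Apply $v_j=-\beta_j\operatorname{sgn}(p^\top B_j)$ for a short time $t$, followed by an optimal strategy. During that time $d<V(x_0)$, so

$$V(x_0)\le e^{-\lambda t}\sup_wV(x(t))\le e^{-\lambda t}\big(V(x_0)+tH(x_0,p)+o(t)\big).$$

Hence $H(x_0,p)\ge\lambda V(x_0)\ge V(x_0)$. At other points, take a limit of gradients at nearby points of differentiability. ∎

**Common setup for Theorems 2 and 4.** The compact sets $\{V\le\epsilon\}$ decrease to $\mathcal K$ as $\epsilon\downarrow0$. Choose $\epsilon\in(0,1)$ with $\{V\le\epsilon\}\subset\mathcal K\oplus\rho\mathbb B$. Let $\kappa\in(0,\epsilon/2)$ be sufficiently small, depending only on $\epsilon$ and the system data. It suffices to rule out a $\kappa$-safe controller from any $x_0$ with $V(x_0)\ge\epsilon$.

Along $\kappa$-safe trajectories, $V$ and $\|\dot x\|$ are bounded by a constant $M\ge1$ independent of $\kappa$. Choose $h\in(0,\kappa]$ so that each component of $B^\dagger Ax$ and $B_u^\dagger Ax$ changes by at most $\kappa$ in time $h$.

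Let $\zeta=B_u^\dagger x$, so that $\dot\zeta=B_u^\dagger Ax+w$. Suppose that $\omega_i\in\{\pm1\}$ and

$$\big|s-(B_u^\dagger Ax(t'))_i-(1-2\kappa)\omega_i\big|\le\kappa. \tag{5}$$

On $[t',t'+h]$, the feedback $w_i=\operatorname{sat}(s-(B_u^\dagger Ax)_i)$ is then unsaturated. It gives $\dot\zeta_i=s$ and $|w_i-\omega_i|\le4\kappa$. The signal it generates is an admissible disturbance, and reproduces the same trajectory when applied in open loop.

A *step* starts at a time $t_k$ with $V_k\triangleq V(x(t_k))\ge\epsilon>d(x(t_k))$. Take $p$ from Lemma 2 at $x(t_k)$, and define

$$\begin{aligned}
\ell(x)&=V_k+p^\top(x-x(t_k))\le V(x), & \omega&=\operatorname{sgn}(B_u^\top p),\\
g_j&=b_j\operatorname{sgn}(p^\top B_j), & y_j&=(g_j/b_j)(u_j+\eta_j).
\end{aligned}$$

The input constraint gives

$$\eta_j=g_j\ \Rightarrow\ y_j\ge-\beta_j-\kappa,\qquad \eta_j=-g_j\ \Rightarrow\ y_j\le\beta_j+\kappa. \tag{6}$$

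**Lemma 3.** Suppose that $\|w-\omega\|_\infty\le4\kappa$ on $[t',t]\subset[t_k,t_k+h]$. Suppose also that, for some $E\ge0$ and all $j$,

$$\int_{t'}^ty_j\ge-(\beta_j+C\kappa)(t-t')-E. \tag{7}$$

Then, for sufficiently small $\kappa$,

$$\ell(x(t))\ge\ell(x(t'))+\tfrac\epsilon2(t-t')-CE.$$

*Proof.* Integrate $\dot\ell=p^\top Ax+\sum_j|p^\top B_j|y_j+p^\top B_uw$. Since $\|p\|\le1$ and $\|x-x(t_k)\|\le M\kappa$, the integral is at least $(H(x(t_k),p)-C\kappa)(t-t')-CE$. Finally, $H(x(t_k),p)\ge\epsilon$. ∎

### A. Proof of Lemma 1

Only the first inclusion needs proof. We use delayed cancellation [14] with a tube feedback [1].

Since $[B\ B_u]$ has full column rank, the past states and inputs determine the past of $\eta$ and $w$ almost everywhere. For $x_0\in\mathcal K$, let $(x_c,v)$ be the response of (2) to $w$ under a safe strategy. For negative times, set $x_c=x_0$ and $v=\eta=0$, $w=0$. The law

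$$u(t)=v(t-T)-\eta(t-T)+K_xe(t),\qquad e(t)=x(t)-x_c(t-T),$$

is a controller of period $T$. It gives $\dot e=A_me+\dot q$, where

$$q(t)=\int_{t-T}^t(B\eta+B_uw)+\min\{t,T\}Ax_0.$$

We have $\|q\|\le CT$ and $\frac{d}{dt}(e-q)=A_m(e-q)+A_mq$, with zero initial value. Hence $\|e\|\le CT$. Since $x_c\in\mathcal X$ and $v-\eta\in\mathcal U$, the controller is $CT$-safe for $\mathcal F$. ∎

### B. Proof of Theorem 1

*A convex barrier.* Let $J(x_0)$ be the least $\epsilon\ge0$ for which some solution of

$$\dot x=Ax+Bv+\xi,\qquad |v_j|\le\beta_j,\quad\|\xi\|\le\epsilon,$$

starts at $x_0$ and satisfies $d(x(t))\le\epsilon$ for all $t\ge0$. Constant trajectories show that $J$ is finite, and weak-* compactness shows that the minimum exists. Averaging and translating trajectories show that $J$ is convex and Lipschitz. It vanishes on $\mathcal K$.

Given a minimizing solution, let $\dot e=A_me-\xi$ with $e(0)=0$. Then $\|e\|\le CJ(x_0)$, and $x+e$ solves the differential equation (2) with input $v+K_xe$. Both $\mathcal X$ and $\mathcal U\ominus\mathcal D$ contain the origin in their interiors. Rescaling therefore gives

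$$x_0\in(1+CJ(x_0))\mathcal K. \tag{8}$$

In particular, the distance to $\mathcal K$ is at most $CJ$. By convexity, every subgradient at a point where $J>0$ has norm at least $c$.

Suppose that $J(z)>d(z)$ and $p\in\partial J(z)$. Fix constant inputs with $|v_j|\le\beta_j$ and $\|\xi\|\le J(z)$. The backward solution from $z$ satisfies $d\le J(z)$ for a short time, so $J\le J(z)$ along it. Thus $p^\top(Az+Bv+\xi)\ge0$. Minimizing over $v$ and $\xi$ gives

$$H(z,p)\ge J(z)\|p\|\ge cJ(z). \tag{9}$$

*Construction of $f$.* We use a quadratic inf-convolution, as in [15], together with a shift in the matched directions. Set $\sigma=(\max_jb_j)^{1/3}L^{-2/3}$ and

$$J_\sigma(x)=\min_{p\in\mathbb R^n,\ g\in\mathcal D}\Big\{J(x-\sigma p-\sigma Bg)+\frac\sigma2\|p\|^2\Big\}.$$

This is the Moreau envelope of a finite convex function. It is therefore $C^1$, and its gradient is the minimizing $p$.

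Write $z=x-\sigma p-\sigma Bg$ and $\psi(x)=B^\top p$. The optimality conditions state that $p\in\partial J(z)$ and that $g$ maximizes $\psi^\top g$ on $\mathcal D$. In particular, $\|p\|\le C$, and

$$\|x-z\|,\quad|J_\sigma(x)-J(z)|,\quad|J_\sigma(x)-J(x)|\ \le\ C\sigma. \tag{10}$$

Suppose that $\psi_j(x)\ge\sigma$ and $\psi_j(x')\le-\sigma$. Use primes for the quantities associated with $x'$. Monotonicity of $\partial J$ gives

$$(p-p')^\top(x-x')\ge\sigma\|p-p'\|^2+\sigma\sum_i(\psi_i-\psi_i')(g_i-g_i').$$

Every summand is nonnegative, and the $j$th is at least $4b_j\sigma$. Hence

$$\|x-x'\|\ge\sigma\|p-p'\|+\frac{4b_j\sigma^2}{\|p-p'\|}\ge4\sqrt{b_j}\,\sigma^{3/2}\ge\frac{2b_j}{L}.$$

Thus $b_j\operatorname{sgn}\psi_j$ is $L$-Lipschitz on $\{|\psi_j|\ge\sigma\}$. Extend it to an $L$-Lipschitz function on $\mathbb R^n$, and clip it to $[-b_j,b_j]$. This defines $f\in\mathcal F_L$ with $\psi_jf_j\ge b_j|\psi_j|-2b_j\sigma$ everywhere.

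*The safe set.* Let $x_0\in\mathcal S(f)$, and take a $\sigma$-safe trajectory from $x_0$. Suppose that $J_\sigma(x)\ge C_1\sigma$ at one of its points, where $C_1$ is a sufficiently large constant. By (10), $J(z)\ge(C_1-C)\sigma>d(z)$. Then (9) gives

$$\dot J_\sigma=p^\top Ax+\sum_j\psi_j(u_j+f_j)\ge H(z,p)-C\sigma\ge\sigma.$$

Thus $J_\sigma$ would grow without bound along a bounded trajectory. It follows that $J_\sigma(x_0)<C_1\sigma$. Equations (8) and (10) give the upper inclusion, and Lemma 1 gives the lower one. ∎

### C. Proof of Theorem 2

Use the common setup. Let $P$ consist of the first two rows of $B_u^\dagger$. Let $R$ bound $\|PAx\|+2$ on $\{d\le1\}$, and set

$$N=\lceil4\pi R/\kappa\rceil,\qquad\delta=\kappa^2h,\qquad\delta'=\kappa\delta/N.$$

For $i=1,\dots,N$, let $e_i\in\mathbb R^2$ be the unit vector at angle $\pi i/N$, and let $n_i$ be a unit normal to it. Let $(g^q)_{q\in\mathbb Z}$ list the vertices of $\mathcal D$ periodically, with period $2^m$. Define

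$$\varphi(\theta)=\sum_{q\in\mathbb Z}g^q\max\Big\{0,\,1-\frac{|\theta-q\delta|}{\delta'}\Big\},\qquad f(x)=\Pi_{\mathcal D}\sum_{i=1}^N\varphi(n_i^\top Px),$$

where $\Pi_{\mathcal D}$ is the projection onto $\mathcal D$. Then $f\in\mathcal F$, and $f$ depends on neither the controller nor $x_0$.

Use steps of length $h$. At the start of a step, let

$$\bar c=PAx(t_k)+(1-2\kappa)(\omega_1,\omega_2)^\top.$$

Since $\|\bar c\|\le R$, there are an index $i$ and a scalar $s$ with $|s|\ge\kappa/4$ and $\|se_i-\bar c\|\le\kappa/2$. By (5), the first two disturbance channels can produce either of the velocities

$$P\dot x=se_i+\tfrac\kappa2n_i,\qquad P\dot x=se_i.$$

Set the remaining channels equal to the corresponding entries of $\omega$.

Use the first velocity until $n_i^\top Px=q\delta$ for some $q$ with $g^q=g$. This takes at most $2^{m+1}\delta/\kappa=2^{m+1}\kappa h$. Use the second velocity for the rest of the step. Then $\eta=g$, except when $n_{i'}^\top Px$ is within $\delta'$ of $\delta\mathbb Z$ for some $i'\ne i$.

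Each such coordinate moves at a constant speed of at least $(\kappa/4)\sin(\pi/N)\ge\kappa/(2N)$. The exceptional times therefore have total length at most

$$N\,\frac{2\delta'}{\delta}\Big(h+\frac{2N\delta}{\kappa}\Big)=2\kappa h(1+2N\kappa)\le C\kappa h.$$

By (6), condition (7) holds over the whole step with $E=C\kappa h$. For small $\kappa$, Lemma 3 gives $V_{k+1}\ge V_k+\epsilon h/4$. Repeating the construction contradicts $V\le M$. Hence $\mathcal S(f)\subset\{V<\epsilon\}$, and Lemma 1 completes the proof. ∎

### D. Proof of Theorem 4

Use the common setup, with $\zeta$ now scalar, and set

$$\Delta=\epsilon h/4,\qquad\tau=\Delta/(4M),\qquad\delta=\kappa^2\tau.$$

Step $k$ ends at the first time $t_{k+1}$ at which $V=V_k+\Delta$. Its *first phase* is $[t_k,t_k+\tau]$, on which $|V-V_k|\le\Delta/4$. The remainder is its *second phase*.

We will verify (7) from the start $t'$ of each phase, with $E\le C\delta/\kappa=C\kappa\tau$. For small $\kappa$, Lemma 3 then gives

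$$\ell(x(t))\ge\ell(x(t'))+\tfrac\epsilon2(t-t')-\tfrac{\epsilon\tau}{8}. \tag{11}$$

*Editing the uncertainty.* Let $\pi$ be a Lipschitz function that is nonpositive on the trajectory so far. Let $\phi$ be Lipschitz, with values in $[-b_j,b_j]$. The *edit* $(\pi,\phi)$ replaces $f_j$ by

$$(1-\chi)f_j+\chi\phi,\qquad\chi=\min\{1,\max\{0,\pi/\delta\}\}.$$

An edit preserves all values on the past trajectory, and hence the past closed-loop behavior. It makes $f_j=\phi$ wherever $\pi\ge\delta$. The new Lipschitz constant is at most

$$\max\{\operatorname{Lip}f_j,\operatorname{Lip}\phi\}+2b_j\operatorname{Lip}(\pi)/\delta.$$

We will perform $\lceil M/\Delta\rceil$ steps, with at most three edits per component in each. All edits have $\operatorname{Lip}\pi\le C/\kappa$ and $\operatorname{Lip}\phi\le C/(\kappa^3\delta)$. Every function constructed thus belongs to one class $\mathcal F_L$, with $L$ independent of the controller and $x_0$. Fix this $L$, and suppose that the controller is $\kappa$-safe for $\mathcal F_L$.

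We maintain three properties at $t'=t_k+\tau$:

1. $V\le V_k+\Delta/4$ on the past trajectory.
2. $f=g$ on $\{V\ge V_k+\delta\}$.
3. $\ell(x(t'))\ge V_k+3\epsilon\tau/8$.

For $k=0$, they follow by using $f\equiv g$ and $w=\omega$ in the first phase.

*The second phase.* At $t'$, choose speeds $s$ and $s'$ satisfying (5) for $\omega$ and $-\omega$, respectively, with $|s|,|s'|\ge\kappa$. This is possible because (5) allows a closed interval of length $2\kappa$. Both speeds remain available until $t'+h$. Use $\dot\zeta=s$ in this phase.

Fix a component $j$, and define

$$\bar a=(g_j/b_j)(B^\dagger Ax(t'))_j,\qquad\mu=\frac{\bar a+\beta_j+3\kappa}{s'},\qquad\Lambda(x)=(g_j/b_j)(B^\dagger x)_j-\mu\zeta.$$

The linear function $\Lambda$ is $C/\kappa$-Lipschitz. Until $t'+h$,

$$|\dot\Lambda-y_j+y_*|\le\kappa,\qquad y_*=\begin{cases}\mu s-\bar a,&\dot\zeta=s,\\ \beta_j+3\kappa,&\dot\zeta=s'.\end{cases} \tag{12}$$

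The *stripes* are the states at which $\operatorname{dist}(\Lambda,\delta\mathbb Z)<\kappa^2\delta$.

**Claim.** Suppose that, on some interval, (12) holds with $y_*\ge-\beta_j-2\kappa$, and that $\eta_j=g_j$ outside the stripes. Then (7) holds for $j$ on that interval, with $E=2\kappa^2\delta$.

To prove this, let $Q$ be a primitive of the indicator of $\{\theta:\operatorname{dist}(\theta,\delta\mathbb Z)<\kappa^2\delta\}$. Using (12) inside the stripes and (6) outside them gives

$$y_j\ge\frac{d}{dt}Q(\Lambda)-\beta_j-3\kappa\quad\text{almost everywhere}.$$

Now integrate, using $|Q(\theta)-Q(\theta')|\le2\kappa^2(|\theta-\theta'|+\delta)$ and $|\dot\Lambda|\le C/\kappa$. This proves the claim.

Call component $j$ *striped* if $\mu s-\bar a\ge-\beta_j-2\kappa$, and *plain* otherwise. Let $\pi_0=V-V_k-\Delta/4$, which is nonpositive on the trajectory up to $t'$. For a striped component, make the edit $(\pi_0,\phi)$ at $t'$, where

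$$\phi=g_j\left(1-2\max\left\{0,\,1-\frac{\operatorname{dist}(\Lambda,\delta\mathbb Z)}{\kappa^2\delta}\right\}\right).$$

This function equals $g_j$ outside the stripes and $-g_j$ on $\{\Lambda\in\delta\mathbb Z\}$. Leave plain components unchanged.

While $V\ge V_k+\delta$ and $t\le t_k+h$, condition (7) follows from the claim for striped components and from (6) for plain ones. Property 3 and (11) give

$$V(x(t))\ge V_k+\tfrac{\epsilon\tau}{4}+\tfrac\epsilon2(t-t').$$

Since $\delta<\epsilon\tau/4$, the condition $V\ge V_k+\delta$ persists. The same inequality shows that $t_{k+1}\le t_k+h$.

Throughout this phase, $\zeta$ is monotone. For a plain component, (6) and (12) also show that $\Lambda$ is nondecreasing.

*The first phase of the next step.* Let $\hat g$ and $\hat\omega$ be the data of step $k+1$. Keep the notation $g,\omega,y_j,\Lambda$ for step $k$. Let $\zeta_+$ and $\Lambda_+$ be the values of $\zeta$ and $\Lambda$ at $t_{k+1}$.

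This phase ends by $t'+h$. Its trajectory stays in $\mathcal R=\{V\ge V_k+3\Delta/4\}$, where $\pi_0\ge\delta$. Use the speed $s$ if $\hat\omega=\omega$, and $s'$ otherwise. We verify (7) for the new step in three cases. All edits are made at $t_{k+1}$.

*Case 1: $\hat\omega=\omega$.* Make the edit

$$\big(\min\{\pi_0,\ \operatorname{sgn}(s)(\zeta-\zeta_+)\},\ \hat g_j\big).$$

It is allowed because $\zeta$ was monotone in the second phase. After at most $\delta/\kappa$, we have $\eta_j=\hat g_j$. Thus (7) holds with $E=C\delta/\kappa$.

*Case 2: $\hat\omega=-\omega$ and $\hat g_j=g_j$.* On $\mathcal R$, we have $f_j=g_j$ outside the stripes. The claim applies with $y_*=\beta_j+3\kappa$.

*Case 3: $\hat\omega=-\omega$ and $\hat g_j=-g_j$.* We first find a level $\Lambda^*\in(\Lambda_+,\Lambda_++\delta]$ such that

$$f_j=-g_j\quad\text{on }\mathcal R\cap\{\Lambda=\Lambda^*\}.$$

For a striped component, take the next multiple of $\delta$. For a plain component, take $\Lambda^*=\Lambda_++\delta$ and make the edit $(\min\{\pi_0,\Lambda-\Lambda_+\},-g_j)$. This edit is allowed because $\Lambda$ was nondecreasing in the second phase.

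At this level, (6) and (12) bound $\dot\Lambda$ above by $-\kappa$. By continuity of $f_j$, we would have $\dot\Lambda<0$ almost everywhere just before a first hitting time. The level therefore cannot be reached from below, and $\Lambda-\Lambda_+\le\delta$. Integrating (12) gives

$$\int_{t_{k+1}}^ty_j\le(\beta_j+4\kappa)(t-t_{k+1})+\delta.$$

Since $\hat g_j=-g_j$, this is (7) for the new step, with $E=\delta$.

Finally, still at $t_{k+1}$, make the edit $(V-V_{k+1},\hat g_j)$ for every $j$. It is allowed because $V\le V_{k+1}$ on the past trajectory. It preserves $f_j$ wherever $f_j=\hat g_j$, which is all that the three cases use. It also establishes property 2 for step $k+1$. Property 1 follows from the speed bound, and property 3 follows from (11).

Each step increases $V$ by $\Delta$. After $\lceil M/\Delta\rceil$ steps, this contradicts $V\le M$. Hence $\mathcal S(\mathcal F_L)\subset\{V<\epsilon\}$, and Lemma 1 completes the proof. ∎
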